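\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
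\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\Xh}{\widehat{\mathbf{X}}}
\newcommand{\Xt}{\widetilde{\mathbf{X}}}
\newcommand{\Xr}{\widetilde{\mathbf{X}}^{\mathsf{ridge}}}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\emp}{emp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Asymptotics of Ridge Regression\\ in Convolutional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact high-dimensional limits of estimators are often derived from approximate message passing. In this way Sahraee-Ardakan et al.\ (2021) found the limiting joint law, in the Fourier domain, of a stationary signal and its ridge estimate from random convolutional measurements. We give a short, self-contained proof of their theorem. Ridge regression is a contraction in the signal, so it is enough to treat bounded signals with finite memory, whose Fourier coefficients can be replaced by Gaussians. For a Gaussian signal, unitary invariance reduces the joint law to a $2\times2$ Gram matrix, and one integration by parts determines that matrix. We invoke no state evolution, no limit theorem for random matrices, and no central limit theorem for Fourier transforms. The convergence is almost sure and needs only two moments of the signal.
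\end{abstract}

\section{Introduction}
When the number of unknowns is comparable to the number of measurements, the error of a simple estimator can often be computed exactly. Such formulae explain effects like double descent, and they are best understood for measurement matrices with independent entries. Convolutions, which appear in deconvolution problems and in neural networks, reuse each weight many times and so fall outside this setting.

\citet{SA} showed that ridge regression in a multichannel convolutional model nevertheless has a simple limit. At each frequency, the estimate behaves like a shrunken copy of the signal plus independent Gaussian noise. Their proof rests on two deep results. One is the state evolution of approximate message passing (AMP) \citep{BM}, used in complex form \citep{Maleki} and combined with an argument that the iteration converges to the ridge solution. The other is the central limit theorem of \citet{PW}, whose proof uses Carleson's theorem. We show that neither is needed.

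\paragraph{Summary of Contributions.}
We prove the main theorem of \citet{SA}, with one misprint corrected, from textbook probability (Theorem~\ref{thm:main}). Two observations shorten the argument. First, the estimate is Gaussian because of a symmetry, and the quadratic equation for its shrinkage factor already holds in expectation at every finite size. This replaces the whole AMP analysis. Second, both sides of the theorem are Lipschitz in the signal process, so a dense class of processes suffices. On that class the Fourier transform is, up to a negligible error, a sum of bounded martingale differences.

The argument also avoids two gaps in the original proof. Its convergence analysis of AMP assumes that a block row operation preserves eigenvalues, which is not true in general. It also applies a limit theorem valid at almost every fixed frequency to the discrete Fourier frequencies, which lie in a null set and move with the signal length.

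\paragraph{Prior Work.}
The theorem and the reduction to one regression per frequency are due to \citet{SA}. We know of no other proof of it. \citet{Daniels} establish state evolution for convolutional matrices with fixed signal length. For ordinary ridge regression, the risk is computed by \citet{Dicker} and \citet{DW}, and the law of the estimator is described by \citet{HX} using Gaussian comparison.

Our individual tools are known. Rotational invariance is applied to regression estimators by \citet{EK} and \citet{Dicker}. The limits in Lemma~\ref{lem:trace} are those of \citet{MP}. Deriving them by integration by parts is standard \citep{PS}, as is differentiating in the penalty \citep{DW}. Lemma~\ref{lem:clt} adapts to moving frequencies the martingale method of \citet{Gordin}, \citet{Wu} and \citet{PW}, and ends with the product argument of \citet{McLeish}. For fixed frequencies, \citet{CC} had already removed Carleson's theorem from the result of Peligrad and Wu.

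\paragraph{Notation.}
We write $n,m$ for the channel numbers $n_x,n_y$ of \citet{SA}. The adjoint, operator norm and Frobenius norm of a matrix are $\bA^*$, $\|\bA\|$ and $\fn{\bA}$. The circular complex Gaussian law of variance $v$ is $\CN(0,v)$, and a \emph{standard} Gaussian array has i.i.d.\ $\CN(0,1)$ entries. The empirical law of the rows of $\bV$ is $\emp\bV$, and $W_2$ is the Wasserstein distance (Appendix~\ref{app:facts}). Constants $C$ may change from line to line, but do not depend on the dimensions or the frequency.

\section{Problem Formulation}\label{sec:model}
A signal $\bX\in\C^{n\times T}$ is observed through $\bY=\bK*\bX+\bXi\in\C^{m\times T}$, where
\begin{equation}\label{eq:model}
(\bK*\bX)_{it}=\sum_{j=1}^n\sum_{s=0}^{k-1}K_{ijs}X_{j,t+s},\qquad 0\le t<T,
\end{equation}
and $t+s$ is taken modulo $T$. The kernel $\bK$ has i.i.d.\ $\CN(0,1/(km))$ entries, the noise $\bXi$ has i.i.d.\ $\CN(0,\sigma^2)$ entries, and $\bK,\bX,\bXi$ are independent. For $\lambda>0$ the ridge estimate is
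\begin{equation}\label{eq:ridge}
\Xh=\argmin_{\bM\in\C^{n\times T}}\ \fn{\bY-\bK*\bM}^2+\lambda\fn{\bM}^2 .
\end{equation}
The Fourier transform of the signal is $\Xt(\omega)=T^{-1/2}\sum_{t<T}\bX_{*t}e^{-\iu\omega t}\in\C^n$. We use a tilde in the same way for other sequences, and write $\Xr$ for the transform of $\Xh$. On the grid $\Omega=\{2\pi j/T:0\le j<T\}$ the transform is unitary. For $\omega\in[0,2\pi)$, let $\omega_T$ be the largest grid point not exceeding $\omega$.

\section{Main Result}
\subsection{Large System Limit}\label{sec:lsl}
We let $n\to\infty$ with $m/n\to\delta\in(0,\infty)$, while $T=T(n)$ is nondecreasing and tends to infinity at any rate. The width $k\in\{1,\dots,T\}$ is arbitrary. This includes the regime $k/T\to\beta\in(0,1]$ of \citet{SA}.

\subsubsection{Assumptions on the rows of $\bX$}
Let $(\zeta_t)_{t\in\mathbb Z}$ be a stationary ergodic sequence, such as a stationary ergodic Markov chain, and put $\F_t=\sigma(\zeta_s:s\le t)$. Let $u_0$ be a real or complex $\F_0$-measurable variable with
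\begin{equation}\label{eq:regular}
v_0:=\E|u_0|^2<\infty,\qquad \E[u_0\mid\F_{-\infty}]=0,
\end{equation}
and let $u_t$ be its shift by $t$. Take infinitely many independent copies of this process. The rows of $\bX$ are the first $n$ copies, observed at times $0\le t<T$. As in \citet{SA}, define
\[
g(\omega)=\lim_{T\to\infty}\E|\widetilde u(\omega)|^2 .
\]
These expectations are the Fej\'er means of a finite measure, so the limit exists almost everywhere and is integrable.

\subsection{Asymptotics of the Ridge Estimator}
Let $\alpha$ be the smaller root of
\begin{equation}\label{eq:alpha}
\lambda\alpha=(1-\alpha)(1-\alpha/\delta).
\end{equation}
Comparing the two sides at $0$, $1$ and $\delta$ shows that $0<\alpha<\min(1,\delta)$ and that the other root exceeds $1$. For $v\ge0$, let $\gamma_v$ be the law of
\begin{equation}\label{eq:tau}
\Big(\sqrt v\,Z_0,\ \alpha\big(\sqrt v\,Z_0+\tau(v)Z_1\big)\Big),\qquad
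\tau^2(v)=\frac{\sigma^2+(1-\alpha)^2v/\delta}{1-\alpha^2/\delta},
\end{equation}
where $Z_0,Z_1$ are independent $\CN(0,1)$ variables.

\begin{theorem}\label{thm:main}
Let $\mu_{n,\omega}=\emp[\Xt(\omega_T),\Xr(\omega_T)]$ be the joint empirical law of signal and estimate over the $n$ channels. Under the assumptions of Sections~\ref{sec:model} and~\ref{sec:lsl},
\begin{equation}\label{eq:main}
\Delta_n^2:=\frac1{2\pi}\int_0^{2\pi}W_2^2\big(\mu_{n,\omega},\gamma_{g(\omega)}\big)\,d\omega\longrightarrow0
\end{equation}
almost surely and in expectation. Consequently, the $nT$ triples $(\nu,\Xt_i(\nu),\Xr_i(\nu))$, with $\nu\in\Omega$ and $i\le n$, almost surely converge in the $PL(2)$ sense to
\[
\Big(U,\ \sqrt{g(U)}\,Z_0,\ \alpha\big(\sqrt{g(U)}\,Z_0+\tau(g(U))Z_1\big)\Big),
\]
where $U$ is uniform on $[0,2\pi]$ and independent of $Z_0,Z_1$.
\end{theorem}

\begin{corollary}\label{cor:mse}
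Almost surely,
\[
\frac{\fn{\Xh-\bX}^2}{nT}\longrightarrow\frac1{2\pi}\int_0^{2\pi}\!\big((1-\alpha)^2g(\omega)+\alpha^2\tau^2(g(\omega))\big)\,d\omega
=\frac{(1-\alpha)^2v_0+\alpha^2\sigma^2}{1-\alpha^2/\delta}.
\]
\end{corollary}

\begin{remark}[Scope]
On the product of $[0,2\pi]$ with the sample space, \eqref{eq:main} implies that $\mu_{n,\omega}$ converges in distribution to $\gamma_{g(U)}$ for the $PL(2)$ topology. This is the mixed convergence in Theorem~1 of \citet{SA}. Since $T(n)$ is arbitrary, a subsequence argument gives $\E\Delta_n^2\to0$ whenever $\min(n,T)\to\infty$. The theorem extends to $\lambda=0$ whenever \eqref{eq:tau} is defined (Appendix~\ref{app:zero}), and it remains true with $\omega$ in place of $\omega_T$ (Appendix~\ref{app:off}). Section~\ref{sec:proof} uses neither extension.
\end{remark}

\begin{remark}[A misprint]
\citet{SA} print $1-\alpha^2$ in the numerator of $\tau^2$, although their state evolution recursion has $(1-\alpha)^2$. The printed version cannot hold. For $\sigma=0$, $1/2<\delta<1$ and $\lambda\downarrow0$, it would make the energy of the estimate $\delta+2\delta^2>1$ times that of the signal, whereas noiseless ridge regression is a contraction. Corollary~\ref{cor:mse} also restores a factor $1/2\pi$ and a square on $\tau$ in their error formula.
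\end{remark}

\begin{remark}[Kernel and noise]
We use the i.i.d.\ Gaussian model that \citet{SA} specify in their Section~2 and use in their proof. The empirical convergence of the entries mentioned in their Section~3.1 would not suffice alone. For example, $m$ identical Gaussian filters give rank one at every frequency, and then $\E\fn{\Xh}^2/(nT)\to0$. A kernel variance $\sigma_K^2/(km)$ is handled by dividing $\lambda$ and $\sigma^2$ by $\sigma_K^2$.
\end{remark}

\section{Proof}\label{sec:proof}
\subsection{Proof overview}
At each frequency the estimate is a contraction applied to the signal, plus a noise term (Lemma~\ref{lem:fourier}). Lemmas~\ref{lem:trace} and~\ref{lem:gauss} solve this problem for a Gaussian signal. Lemma~\ref{lem:clt} shows that bounded signals with finite memory have asymptotically Gaussian Fourier coefficients. We then use the contraction twice, to pass from Gaussian signals to these signals, and from these to all signals. The dependence between frequencies never has to be examined.

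\subsection{Main Technical Lemmas}
We say that $S_n\to s$ \emph{completely} if $\sum_n\mathbb P(|S_n-s|>\varepsilon)<\infty$ for all $\varepsilon>0$. By the Borel--Cantelli lemmas, this means almost sure convergence however the $S_n$ are coupled. It therefore obeys the usual rules for limits and depends only on the law of each $S_n$.

If $S_n$ is $1/n$ times a sum of $O(n)$ independent variables with bounded fourth moments, then expanding the fourth power gives
\begin{equation}\label{eq:lln}
\E|S_n-\E S_n|^4\le Cn^{-2},\qquad\text{so } S_n-\E S_n\to0\text{ completely.}
\end{equation}
In particular, $(\bz^*\bM\bz-\tr\bM)/n\to0$ completely if $\bz$ is standard Gaussian of dimension $O(n)$ and $\bM$ is independent of $\bz$ with $\|\bM\|\le C$. To see this, condition on $\bM$ and diagonalize its Hermitian and skew-Hermitian parts.

\begin{lemma}[One frequency]\label{lem:fourier}
Fix $\nu\in\Omega$, and put $\bA=\sum_{s<k}\bK_{**s}e^{\iu\nu s}$, $\bx=\Xt(\nu)$ and $\bxi=\widetilde{\bXi}(\nu)$. These are independent, $\bA$ has i.i.d.\ $\CN(0,1/m)$ entries, and $\bxi$ has i.i.d.\ $\CN(0,\sigma^2)$ entries. The vector $\xh=\Xr(\nu)$ is
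\begin{equation}\label{eq:linear}
\xh=\bH\bx+\bB\bxi,\qquad \bB=(\bA^*\bA+\lambda\bI)^{-1}\bA^*,\qquad\bH=\bB\bA,
\end{equation}
where $0\preceq\bH\preceq\bI$ and $\|\bB\|\le\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
The laws follow by adding independent Gaussians. Transforming \eqref{eq:model} gives $\widetilde{\bY}(\nu)=\bA\bx+\bxi$. By Parseval's identity, \eqref{eq:ridge} splits into one ridge problem for each $\nu$, whose solution is \eqref{eq:linear}. The bounds follow from the singular value decomposition of $\bA$.
\end{proof}

\begin{lemma}[Traces]\label{lem:trace}
Let $\kappa=\alpha^2/(1-\alpha^2/\delta)$. Then, completely,
\[
\tfrac1n\tr\bH\to\alpha,\qquad\tfrac1n\tr\bB\bB^*\to\kappa,\qquad\tfrac1n\tr\bH^2\to\alpha^2+\kappa(1-\alpha)^2/\delta .
\]
\end{lemma}
\begin{proof}
Put $h=\frac1n\tr\bH\in[0,1]$ and $\bQ=(\bA\bA^*+\lambda\bI)^{-1}$, so that $\bH=\bA^*\bQ\bA$ and $\lambda\tr\bQ=m-nh$. The Wirtinger derivative of $(\bQ\bA)_{ij}$ with respect to $A_{ij}$ is $Q_{ii}(1-H_{jj})$. Apply Gaussian integration by parts, $\E[\bar A_{ij}f]=\frac1m\E[\partial f/\partial A_{ij}]$, to $nh=\sum_{ij}\bar A_{ij}(\bQ\bA)_{ij}$. The result is
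\begin{equation}\label{eq:exact}
\lambda\,\E h=\E\big[(1-h)(1-nh/m)\big].
\end{equation}
Deleting a column of $\bA$ changes $\bA\bA^*$ by rank one, so by interlacing it lowers $nh$ by an amount in $[0,1]$. The bounded differences inequality gives $\mathbb P(|h-\E h|>\varepsilon)\le2e^{-2n\varepsilon^2}$. By \eqref{eq:exact}, every limit point of $\E h$ is therefore a root of \eqref{eq:alpha} in $[0,1]$. Hence $h\to\alpha$ completely.

As a function of $\lambda$, $h$ is convex, with derivative $-\frac1n\tr\bB\bB^*$. This derivative lies between the left and right difference quotients, so it converges completely to $d\alpha/d\lambda$. By \eqref{eq:alpha}, $d\lambda/d\alpha=1/\delta-1/\alpha^2=-1/\kappa$, which gives the second limit. Finally, $\bH^2=\bH-\lambda\bB\bB^*$, and \eqref{eq:alpha} gives $\alpha-\lambda\kappa=\alpha^2+\kappa(1-\alpha)^2/\delta$.
\end{proof}

\begin{lemma}[Gaussian signals]\label{lem:gauss}
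In \eqref{eq:linear}, let $\bx$ have i.i.d.\ $\CN(0,v)$ entries and be independent of $(\bA,\bxi)$. Then $W_2(\emp[\bx,\xh],\gamma_v)\to0$ completely.
\end{lemma}
\begin{proof}
Let $\bV=[\bx,\xh]\in\C^{n\times2}$. Given $\bA$, the entries of $\bV^*\bV$ are quadratic forms of bounded norm in the Gaussian vector $(\bx,\bxi)$. Their conditional means are $nv$, $v\tr\bH$ and $v\tr\bH^2+\sigma^2\tr\bB\bB^*$. By \eqref{eq:lln} and Lemma~\ref{lem:trace}, completely,
\[
\tfrac1n\bV^*\bV\to\bSig=\begin{bmatrix}v&\alpha v\\ \alpha v&\alpha^2(v+\tau^2(v))\end{bmatrix},
\]
which is the covariance of $\gamma_v$.

For a unitary $\bO$, the substitution $(\bA,\bx)\mapsto(\bA\bO^*,\bO\bx)$ preserves the joint law and turns $\bV$ into $\bO\bV$. Taking $\bO$ uniformly at random shows that the isometry in the polar decomposition of $\bV$ can be taken uniform and independent of $\bV^*\bV$. Thus, for an independent standard Gaussian $\bG\in\C^{n\times2}$,
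\[
\bV\stackrel{d}{=}\bG\bM_n,\qquad\bM_n=(\tfrac1n\bG^*\bG)^{-1/2}(\tfrac1n\bV^*\bV)^{1/2}.
\]
Since $\frac1n\bG^*\bG\to\bI$, we have $\bM_n\to\bSig^{1/2}$ and $\frac1n\fn{\bG\bM_n-\bG\bSig^{1/2}}^2\to0$ completely. The rows of $\bG\bSig^{1/2}$ are i.i.d.\ with law $\gamma_v$. Their empirical law converges completely in $W_2$, by \eqref{eq:lln} applied to the second moment and to countably many bounded test functions.
\end{proof}

Call the process $u$ \emph{elementary} if $u_0$ is bounded and $\E[u_0\mid\F_{-L}]=0$ for some finite $L$. Section~\ref{sec:final} needs only the case $r=1$ of the next lemma.

\begin{lemma}[Elementary signals]\label{lem:clt}
If $u$ is elementary, then $g$ is bounded and
\begin{equation}\label{eq:subg}
\E\exp\Big(\re\sum_{t<T}c_tu_t\Big)\le e^{C\|c\|^2}\qquad(c\in\C^T).
\end{equation}
In particular, every moment of $\widetilde u(\nu)$ is bounded uniformly in $T$ and $\nu$. Moreover, the following holds for all but countably many $\omega$. If $\nu_1,\dots,\nu_r\in\Omega$ are distinct and tend to $\omega$ as $T\to\infty$, then the law of $(\widetilde u(\nu_a))_{a\le r}$ tends to $\CN(0,g(\omega))^{\otimes r}$ in $W_2$.
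\end{lemma}
\begin{proof}
For $0\le j<L$, the variables $d_{t,j}=\E[u_{t+j}\mid\F_t]-\E[u_{t+j}\mid\F_{t-1}]$ are bounded stationary martingale differences in $t$, and $u_t=\sum_jd_{t-j,j}$. Extending $c$ by zero, we get
\[
\sum_tc_tu_t=\sum_t\sum_{j<L}c_{t+j}d_{t,j}.
\]
The Azuma--Hoeffding bound gives \eqref{eq:subg}. Now put $d_t=\sum_je^{-\iu\omega j}d_{t,j}$. Discarding at most $2L^2$ boundary terms and using the orthogonality of martingale differences, the same identity gives
\begin{equation}\label{eq:mart}
\Big\|\widetilde u(\nu)-T^{-1/2}\sum_{t<T}e^{-\iu\nu t}d_t\Big\|_{L^2}\le C\big(T^{-1/2}+|\nu-\omega|\big).
\end{equation}
Taking $\nu=\omega$ shows that $g(\omega)=\E|d_0|^2\le C$.

Fix $c\in\C^r$, and let $b_t=\sum_ac_ae^{-\iu\nu_at}$ and $\eta_t=T^{-1/2}\re(b_td_t)$. Distinct grid frequencies are orthogonal, so
\begin{equation}\label{eq:qv}
2\sum_{t<T}\eta_t^2=g(\omega)\|c\|^2+\frac1T\sum_{t<T}|b_t|^2\big(|d_t|^2-g(\omega)\big)+\re\frac1T\sum_{t<T}b_t^2d_t^2 .
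\end{equation}
If a bounded stationary sequence $f_t$ has spectral measure $\rho$, and if $\theta_T\to\theta$ with $\rho\{\theta\}=0$, then dominated convergence gives
\[
\E\Big|\frac1T\sum_{t<T}e^{-\iu\theta_Tt}f_t\Big|^2=\int\Big|\frac1T\sum_{t<T}e^{\iu(y-\theta_T)t}\Big|^2\rho(dy)\to0 .
\]
For $f_t=|d_t|^2-g(\omega)$, ergodicity says that there is no atom at $\theta=0$. For the finitely many sequences $f_t=d_{t,j}d_{t,j'}$, there is no atom at $\theta=2\omega$ once countably many $\omega$ are excluded. Hence the last two terms of \eqref{eq:qv} tend to zero in probability.

Since $|\eta_t|\le CT^{-1/2}$, the martingale product $\Pi=\prod_{t<T}(1+\iu\eta_t)$ is bounded, and it has mean one. The expansion $e^{\iu y}=(1+\iu y)e^{-y^2/2+O(|y|^3)}$ gives
\[
\E e^{\iu\sum\eta_t}=\E\big[\Pi\,e^{-\frac12\sum\eta_t^2}\big]+o(1)\to e^{-g(\omega)\|c\|^2/4}.
\]
With \eqref{eq:mart}, this proves weak convergence. The moment bounds upgrade it to $W_2$.
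\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}
Write $w_n(\omega)=W_2(\mu_{n,\omega},\gamma_{g(\omega)})$, and use the notation of Lemma~\ref{lem:fourier} at $\nu=\omega_T$. In the first two steps $u$ is elementary.

\paragraph{Step 1: one frequency.}
Fix $\omega$ outside the exceptional set of Lemma~\ref{lem:clt}. Couple each $x_i$ with some $x_i'\sim\CN(0,g(\omega))$ so that $\E|x_i-x_i'|^2\to0$, the pairs being i.i.d.\ and independent of $(\bA,\bxi)$. By \eqref{eq:lln}, $\frac1n\|\bx-\bx'\|^2\to0$ completely. Since $\|\bH\|\le1$, Lemma~\ref{lem:gauss} gives
\[
w_n(\omega)\le\sqrt{2/n}\,\|\bx-\bx'\|+W_2\big(\emp[\bx',\bH\bx'+\bB\bxi],\gamma_{g(\omega)}\big)\to0\quad\text{completely.}
\]

\paragraph{Step 2: integration.}
By Fubini's theorem and bounded convergence, $\int\min(w_n^2,R)\,d\omega\to0$ almost surely and in expectation, for every $R$. By Lemma~\ref{lem:fourier} and the boundedness of $g$, we have $w_n^2\le C(1+S_n)$, where $S_n=(\|\bx\|^2+\|\bxi\|^2)/n$ has bounded mean. For a large fixed $R$, \eqref{eq:lln} therefore gives
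\[
\E(w_n^2-R)_+\le C\,\E(S_n-\E S_n-1)_+\le C\,\E|S_n-\E S_n|^4\le Cn^{-2},
\]
uniformly in $\omega$. So $\int(w_n^2-R)_+\,d\omega$ has summable expectations. This proves \eqref{eq:main} for elementary signals.

\paragraph{Step 3: general signals.}
Let $\varepsilon>0$, and put $f=u_0\mathbf 1_{\{|u_0|\le L\}}$ and $u_0'=f-\E[f\mid\F_{-L}]$. The process $u'$ is elementary. By \eqref{eq:regular} and reverse martingale convergence, for large $L$,
\[
\|u_0-u_0'\|_{L^2}\le\|u_0-f\|_{L^2}+\|\E[u_0\mid\F_{-L}]\|_{L^2}\le\varepsilon .
\]
Define $\bX',g',\Delta_n'$ from $u'$, using the same copies of $\zeta$, the same kernel and the same noise. The triangle inequality in $L^2$, Fatou's lemma and Parseval's identity give
\[
\frac1{2\pi}\int\big(\sqrt g-\sqrt{g'}\big)^2d\omega\le\liminf_{T\to\infty}\frac1{2\pi}\int\E|\widetilde u(\omega)-\widetilde{u}'(\omega)|^2d\omega\le\varepsilon^2 .
\]
Using the same $Z_0,Z_1$ in \eqref{eq:tau} shows that $W_2(\gamma_v,\gamma_{v'})\le C|\sqrt v-\sqrt{v'}|$, where $C$ depends only on $\alpha$ and $\delta$. Using $\|\bH\|\le1$ and Parseval's identity again, we obtain
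\[
\Delta_n\le\Delta_n'+\Big(\frac{2}{nT}\fn{\bX-\bX'}^2\Big)^{1/2}+C\varepsilon .
\]
The average $\fn{\bX-\bX'}^2/(nT)$ has mean $\E|u_0-u_0'|^2\le\varepsilon^2$, and it tends to this mean almost surely by the ergodic theorem (Appendix~\ref{app:facts}). Letting $n\to\infty$, and then $\varepsilon\to0$ along a sequence, proves \eqref{eq:main}.

Finally, $W_2^2$ is convex under mixtures. Mixing over $\omega$, the squared distance between the empirical law of the triples and its claimed limit is at most $(2\pi/T)^2+\Delta_n^2$. This proves the second assertion.\qed

\medskip
Corollary~\ref{cor:mse} follows by taking the test function $(\nu,x,\widehat x)\mapsto|\widehat x-x|^2$. Its closed form uses $\E g(U)=v_0$, which follows from the test function $|x|^2$ and the ergodic theorem.

\begin{remark}
One may also let $T\to\infty$ first, with $n$ fixed. Lemma~\ref{lem:clt} and the approximation in Step~3 show that $(\bx,\xh)$ then converges in law, on the product space, to the Gaussian model of Lemma~\ref{lem:gauss} with $v=g(U)$. That lemma gives the almost sure $PL(2)$ limit $\gamma_{g(U)}$ as $n\to\infty$.
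\end{remark}

\section{Conclusion}
\paragraph{Summary.}
The limit law of convolutional ridge regression follows from three facts. The estimator is a contraction in the signal, the model is invariant under unitary mixing of the channels, and the shrinkage factor satisfies the exact identity \eqref{eq:exact}.

\paragraph{Future work.}
Both the invariance and \eqref{eq:exact} use the Gaussian law of the kernel. It would be interesting to find an equally short argument for other kernels with independent entries.

\appendix
\section{Empirical Convergence and Standard Facts}\label{app:facts}
\paragraph{Wasserstein distance.}
$W_2^2(\mu,\mu')$ is the minimum of $\E\|Z-Z'\|^2$ over couplings of $\mu$ and $\mu'$. It is jointly convex under mixtures. Matching rows gives $W_2^2(\emp\bV,\emp\bV')\le\fn{\bV-\bV'}^2/n$ for matrices with $n$ rows. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments. It is also equivalent to convergence of the integrals of all continuous functions of at most quadratic growth \citep[Chapters 4 and 6]{Villani}. For empirical laws it is therefore the same as $PL(2)$ convergence, whose test functions satisfy $|\phi(z)-\phi(z')|\le C\|z-z'\|(1+\|z\|+\|z'\|)$.

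\paragraph{Martingale inequalities.}
Real martingale differences with $|\eta_t|\le a_t$ satisfy the Azuma--Hoeffding bound $\E e^{\sum\eta_t}\le e^{\sum a_t^2/2}$. If a function $h$ of $n$ independent arguments changes by at most $1/n$ when one argument changes, then $\mathbb P(|h-\E h|>\varepsilon)\le2e^{-2n\varepsilon^2}$ \citep{McD}.

\paragraph{Stationary sequences.}
The spectral measure of a square integrable stationary sequence is the finite measure $\rho$ on the circle with $\E f_t\bar f_0=\int e^{\iu ty}\rho(dy)$. Tempelman's ergodic theorem states that the averages of an integrable, stationary, ergodic field on $\mathbb Z^2$ converge almost surely to its mean along any nested sequence of rectangles whose sides tend to infinity \citep[Chapter 6]{Krengel}. A field whose rows are i.i.d.\ stationary sequences is ergodic, because the shift of rows already is.

\section{The Ridgeless Case}\label{app:zero}
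At $\lambda=0$ we have $\alpha=\min(1,\delta)$, so \eqref{eq:tau} is defined exactly when $\delta\ne1$. We show that Theorem~\ref{thm:main} then holds for the minimum norm least squares estimate $\Xh_0=\lim_{\lambda\downarrow0}\Xh_\lambda$.

Put $p=\max(m,n)$, $q=\min(m,n)$, $\ell=p-q+1$ and $r=\lfloor\ell/2\rfloor$, all of which are of order $n$. Let $s$ be the $q$th largest singular value of $\bA$. We bound it by testing the inverse in one direction, as in \citet{SST}. Let $\bG$ be whichever of $\sqrt m\bA$ and $\sqrt m\bA^*$ is $p\times q$, and let $y$ be a unit eigenvector of $\bG^*\bG$ for its least eigenvalue $ms^2$. Then
\[
\frac{|y_1|^2}{ms^2}\le\big((\bG^*\bG)^{-1}\big)_{11}=\frac1\Gamma,
\]
where $\Gamma\sim\mathrm{Gamma}(\ell,1)$ is the squared distance from the first column of $\bG$ to the span of the others. By invariance, $|y_1|^2\sim\mathrm{Beta}(1,q-1)$ is independent of $s$. We have $\E|y_1|^{2r}=\binom{q+r-1}{r}^{-1}\ge2^{-p}$ and $\E\Gamma^{-r}\le(2/\ell)^r$. Hence $\E s^{-2r}\le2^p(2m/\ell)^r\le C^r$ for large $n$. For a small fixed $c\in(0,1)$, it follows that $\E[s^{-6};s<c]\le c^{2r-6}C^r$ decays exponentially in $n$.

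The matrices in \eqref{eq:linear} satisfy $\|\bH_0-\bH_\lambda\|\le\lambda s^{-2}$ and $\|\bB_0-\bB_\lambda\|\le\lambda s^{-3}$. Summing over frequencies,
\[
\frac{\fn{\Xh_0-\Xh_\lambda}^2}{nT}\le2\lambda^2\Big(\frac{\fn{\bX}^2+\fn{\bXi}^2}{c^6\,nT}+\frac1{nT}\sum_{\nu:\,s_\nu<c}\frac{\|\Xt(\nu)\|^2+\|\widetilde{\bXi}(\nu)\|^2}{s_\nu^6}\Big).
\]
By independence, the last term has exponentially small expectation. The left side therefore has upper limit at most $C\lambda^2$, almost surely and in expectation, with $C$ independent of $\lambda$. By \eqref{eq:tau}, the laws $\gamma_v$ at penalties $\lambda$ and $0$ are at squared distance $o(1)(1+v)$ as $\lambda\downarrow0$, uniformly in $v$. Apply Theorem~\ref{thm:main} at $\lambda>0$ and the triangle inequality, and let $\lambda\downarrow0$.

\section{Frequencies Off the Grid}\label{app:off}
We show that \eqref{eq:main} also holds with $\omega$ in place of $\omega_T$. Step~3 and Appendix~\ref{app:zero} carry over by Parseval's identity on the circle, so let $u$ be elementary and $\lambda>0$.

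For $c\in\C^\Omega$, put $\bV(c)=\sum_\nu c_\nu[\Xt(\nu),\Xr(\nu)]$. By Fourier inversion, $[\Xt(\omega),\Xr(\omega)]=\bV(D)$, where $D_\nu=\frac1T\sum_{t<T}e^{\iu(\nu-\omega)t}$. We have $\|D\|=1$ and $|D_\nu|\le\pi/(T|\nu-\omega|)$, with distance measured on the circle. Restricting $D$ to the $r$ grid points nearest to $\omega$ and normalizing gives a unit vector $D'$ with $\|D-D'\|^2\le C/r$.

Step~1 applies to $\bV(D')$. Indeed, Lemma~\ref{lem:clt} couples the $r$ signal vectors to independent Gaussian vectors, and the $r$ noise vectors are independent. For these Gaussian signals, the mean of the Gram matrix given $\bK$ is the average of the one-frequency means with weights $|D'_\nu|^2$. Unitary invariance holds with the same $\bO$ at all frequencies. The proof of Lemma~\ref{lem:gauss} thus gives $W_2(\emp\bV(D'),\gamma_{g(\omega)})\to0$ completely.

To bound the remainder we use Gaussian linearization, as in \citet{HKZ}. Given $\bK$, the map $(\bX,\bXi)\mapsto\bV(c)$ is linear with norm at most $C\|c\|$. Let $\bG\in\C^{n\times2}$ be an independent standard Gaussian matrix. By \eqref{eq:subg} and the independence of the rows, there is a constant $C_1$ such that, for $c\neq0$ and $a=1/(2C_1\|c\|^2)$,
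\[
\E e^{a\fn{\bV(c)}^2}=\E e^{2\sqrt a\,\re\tr\bG^*\bV(c)}\le\E e^{C_1a\|c\|^2\fn{\bG}^2}=4^n .
\]
Since $y_+\le e^y$, it follows that, uniformly over $\|c\|\le2$,
\[
\E\big(\tfrac1n\fn{\bV(c)}^2-4C_1\|c\|^2\big)_+\le C(4/e^2)^n .
\]
Taking $c=D-D'$ gives $\limsup_nW_2^2(\emp\bV(D),\gamma_{g(\omega)})\le C/r$ almost surely, for every $r$. This is the pointwise limit that Step~2 requires. Taking $c=D$ gives the summable tail bound in Step~2, which completes the proof.

\end{document}
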